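# On the Convergence of Semi-Stochastic Newton and L-BFGS Methods: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Chin, Neveitt and Nocedal showed that a Newton-CG method with exact gradients and sampled Hessians is globally convergent on smooth, uniformly convex problems, provided the sampled Hessians are uniformly positive definite. This paper gives a self-contained proof in two paragraphs. It uses no Krylov subspace, conjugacy relation, Taylor estimate or general line search theorem. Under the same assumptions, its one inequality also gives a direct proof of their theorem on limited memory BFGS. For the Newton method, with a fixed CG tolerance and iteration limit and the usual exit at zero curvature, we show in addition that positive semidefinite sampled Hessians suffice.

## 1 Introduction

Newton-CG and limited memory BFGS (L-BFGS) methods can obtain curvature information cheaply when the objective function is an average of many terms. Consider the problem

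$$\min_{w\in\mathbb R^n} J(w)=\frac1m\sum_{i=1}^m \ell_i(w), \tag{1.1}$$

where, throughout the paper, the losses $\ell_i$ are twice continuously differentiable. A nonempty sample $\mathcal S\subseteq\mathcal D=\{1,\dots,m\}$ defines the approximation

$$J_{\mathcal S}(w)=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\ell_i(w). \tag{1.2}$$

The two *semi-stochastic* methods of Byrd, Chin, Neveitt and Nocedal [4] evaluate $J$ and $\nabla J$ exactly, and apply a few conjugate gradient (CG) steps to a linear system with matrix $\nabla^2J_{\mathcal S}$. The main theorem of that paper, Theorem 2.1, states that $\nabla J(w_k)\to0$ for the Newton method when $J$ is uniformly convex and the sampled Hessians are uniformly positive definite. Its Theorem 3.1 states the same for the L-BFGS method.

Our goal is to prove the main theorem with as few tools as possible. The only property of CG that we use is that each step minimizes a quadratic along a line, the first line being that of steepest descent. The only property of the line search that we use is that it takes the longest trial step that passes its test. At a nonstationary limit point some fixed trial steplength would pass strictly. It would then pass at nearby iterates too, and $J$ would fall by a fixed amount infinitely often.

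Both devices are classical. Comparison with the first CG iterate is the Cauchy point argument of trust region theory; see Steihaug [14] and [11, Chapter 4]. Limit point arguments for backtracking can be found in Polak [12] and Bertsekas [2, Section 1.2]. Decrease of a quadratic model is used as the measure of inexactness in line search methods by Bonettini et al. [3], whose asymptotic analysis needs no Lipschitz constant, and by Lee and Wright [8]. The closest later analyses of sampled Hessian methods are those of Roosta-Khorasani and Mahoney [13] and Bellavia, Krejić and Krklec Jerinkić [1]. Our contribution is to show that the two devices, in their most elementary form, make up a complete proof, and to extend that proof to singular sampled Hessians and to L-BFGS. No convergence result from these works is invoked.

The paper has five sections. Section 2 proves the main theorem and its extension, and Section 3 treats the L-BFGS method. Section 4 compares the proofs with earlier ones, and Section 5 concludes.

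**Notation.** We write $g_k=\nabla J(w_k)$, $A_k=\nabla^2J_{\mathcal S_k}(w_k)$ and $\Omega=\{w: J(w)\le J(w_0)\}$. The norm $\|\cdot\|$ is Euclidean. Uniform convexity means that $\nabla^2J(w)\succeq\mu I$ for some $\mu>0$ and all $w$; it implies that $\Omega$ is bounded. The algorithms stop if $g_k=0$, so we assume that this never occurs. No probability is involved: each result holds for every sequence of samples that satisfies its hypotheses.

## 2 The Newton-CG Method With Sampled Hessians

We first recall the CG method [7] for a symmetric system $Ax=-g$. Starting from $x_0=0$, $r_0=g$ and $d_0=-g$, it computes

$$a_j=\frac{\|r_j\|^2}{d_j^TAd_j},\quad x_{j+1}=x_j+a_jd_j,\quad r_{j+1}=r_j+a_jAd_j,\quad d_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\,d_j. \tag{2.1}$$

The residual $r_j=Ax_j+g$ is the gradient at $x_j$ of the quadratic

$$\phi(x)=g^Tx+\tfrac12x^TAx.$$

The method analyzed in [4] is the following.

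**Algorithm S-Newton**

Fix $w_0$, constants $\eta,\sigma\in(0,1)$ and a CG iteration limit $N\ge1$. For $k=0,1,\dots$:

1. Select a sample $\mathcal S_k$.
2. Run (2.1) with $A=A_k$ and $g=g_k$ until $j=N$ or $\|r_j\|\le\sigma\|g_k\|$. Set $p_k=x_j$.
3. Set $w_{k+1}=w_k+\alpha_kp_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$J(w_k+\alpha p_k)\le J(w_k)+\eta\alpha\,g_k^Tp_k. \tag{2.2}$$

Since $\sigma<1$, Step 2 always takes at least one CG step.

### 2.1 Global Convergence

The hypothesis on the samples is that, for some $\gamma_1>0$,

$$v^TA_kv\ge\gamma_1\|v\|^2\qquad\text{for all } k \text{ and all } v\in\mathbb R^n. \tag{2.3}$$

This is condition (2.6) of [4], where the square is omitted by a misprint. If $\Omega$ is bounded then it is compact, and as there are finitely many samples, there is a $\gamma_2>0$ such that

$$\|\nabla^2J_{\mathcal S}(w)\|\le\gamma_2\qquad\text{for all } w\in\Omega \text{ and all samples } \mathcal S. \tag{2.4}$$

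The following statement contains Theorem 2.1 of [4].

**Theorem 2.1** *Suppose that $\Omega$ is bounded, as it is when $J$ is uniformly convex, and that (2.3) holds. Then the iterates of Algorithm S-Newton satisfy*

$$\lim_{k\to\infty}\nabla J(w_k)=0.$$

**Proof.** Consider (2.1) with $\gamma_1I\preceq A\preceq\gamma_2I$. We have

$$r_j^Td_j=-\|r_j\|^2\qquad\text{and}\qquad r_{j+1}^Td_j=0. \tag{2.5}$$

Indeed, the first equation holds for $j=0$, it gives the second by the choice of $a_j$, and the second gives the first for $j+1$. The first shows that $d_j\ne0$ while $r_j\neq0$. The second says that $x_{j+1}$ minimizes $\phi$ on the line $x_j+\mathbb Rd_j$. Thus $\phi(x_j)$ never increases, and $x_1$ minimizes $\phi$ over the multiples of $g$. For every $j\ge1$, therefore,

$$g^Tx_j+\frac{\gamma_1}2\|x_j\|^2\;\le\;\phi(x_j)\;\le\;\phi(-g/\gamma_2)\;\le\;-\frac{\|g\|^2}{2\gamma_2}. \tag{2.6}$$

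If $w_k\in\Omega$, then (2.6) gives $g_k^Tp_k\le-\|g_k\|^2/(2\gamma_2)<0$ and $\|p_k\|\le2\|g_k\|/\gamma_1$. So Step 3 is well defined, the iterates stay in $\Omega$, the values $J(w_k)$ decrease to a finite limit, and the pairs $(w_k,p_k)$ are bounded. Suppose that $g_k\not\to0$. Then a subsequence of these pairs converges to some $(w,p)$ with $\nabla J(w)\ne0$, and hence with $\nabla J(w)^Tp<0$. Since $\eta<1$, the definition of the derivative provides an $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$J(w+\alpha p)<J(w)+\eta\alpha\,\nabla J(w)^Tp. \tag{2.7}$$

By continuity, this $\alpha$ passes the test (2.2) for all large $k$ in the subsequence. For these $k$ we have $\alpha_k\ge\alpha$, so

$$J(w_{k+1})-J(w_k)\;\le\;\eta\alpha\,g_k^Tp_k\;\longrightarrow\;\eta\alpha\,\nabla J(w)^Tp\;<\;0.$$

This contradicts the convergence of $J(w_k)$. $\square$

The proof of the main theorem is now complete. The rest of this section and the next draw further consequences from it.

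### 2.2 Singular Sampled Hessians

Condition (2.3) can fail for small samples even when the losses are convex and $J$ is uniformly convex. In the proof above, $\gamma_1>0$ served only to keep CG well defined and to bound $p_k$. We now show that the residual test in Step 2 makes the condition unnecessary.

For a singular matrix the denominator in (2.1) may vanish, so we add the customary exit rule (compare Dembo and Steihaug [5] and [11, Algorithm 7.1]):

> (E) If a CG step is due and $d_j^TA_kd_j=0$, stop. Return $p_k=x_j$ if $j\ge1$, and $p_k=-g_k$ if $j=0$.

The rule has no effect when $A_k$ is positive definite.

**Theorem 2.2** *Suppose that $\Omega$ is bounded and that every $A_k$ is positive semidefinite. Then the iterates of Algorithm S-Newton with rule (E) satisfy $\nabla J(w_k)\to0$.*

**Proof.** Let $w_k\in\Omega$ and drop the index $k$. We claim that

$$-g^Tp\ge c\,\|g\|\max\{\|g\|,\|p\|\},\qquad c=\min\Big\{\frac1{2\gamma_2},\frac{\sigma}{2\sqrt N}\Big\}. \tag{2.8}$$

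If $p=-g$, this holds because $c<1$. Otherwise $p=x_i$ with $1\le i\le N$, and each step $j<i$ had $d_j^TAd_j>0$ and $\|r_j\|>\sigma\|g\|$. Hence (2.5) holds for these steps, and (2.6) holds with $\gamma_1=0$. This gives $-g^Tp\ge\|g\|^2/(2\gamma_2)$.

Since $r_{j+1}\perp d_j$, Pythagoras' theorem applied to the last formula in (2.1) gives, by induction,

$$\frac{\|d_j\|^2}{\|r_j\|^4}=\sum_{\nu=0}^{j}\frac1{\|r_\nu\|^2}\le\frac N{\sigma^2\|g\|^2}\qquad(j<i). \tag{2.9}$$

Each CG step therefore lowers $\phi$ by at least a fixed multiple of its length:

$$\phi(x_j)-\phi(x_{j+1})=\tfrac12a_j\|r_j\|^2\ge\frac{\sigma\|g\|}{2\sqrt N}\,\|x_{j+1}-x_j\|.$$

Summing over $j<i$ and using $p^TAp\ge0$, we obtain $-g^Tp\ge-\phi(p)\ge\sigma\|g\|\|p\|/(2\sqrt N)$. This proves (2.8).

As before, it follows that the iterates stay in $\Omega$ and that $J(w_k)$ converges. The directions may now be unbounded, so we shorten them. Let $\beta_k$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ for which $\hat p_k=\beta_kp_k$ has norm at most 1. Either $\beta_k=1$ or $\|\hat p_k\|>\frac12$, so (2.8) gives

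$$-g_k^T\hat p_k\ge c\,\|g_k\|\min\{\|g_k\|,\tfrac12\}.$$

If $g_k\not\to0$, a subsequence of $(w_k,\hat p_k)$ thus converges to some $(w,p)$ with $\nabla J(w)^Tp<0$. Choose $\alpha$ as in (2.7). For large $k$ in the subsequence, the trial steplength $\alpha\beta_k$ passes (2.2), so $\alpha_k\ge\alpha\beta_k$ and

$$J(w_{k+1})-J(w_k)\le\eta\alpha\,g_k^T\hat p_k\longrightarrow\eta\alpha\,\nabla J(w)^Tp<0.$$

This again contradicts the convergence of $J(w_k)$. $\square$

In particular, for convex losses and bounded $\Omega$, the conclusion holds for arbitrary samples, even of size one. The identity in (2.9) goes back to Hestenes and Stiefel [7], and is familiar from the analysis of the Fletcher-Reeves method [11, Section 5.2]. We are not aware of an earlier use of it, together with the residual test, to remove (2.3).

## 3 The L-BFGS Method With Sampled Hessians

The second method of [4] replaces the initial matrix in the L-BFGS two-loop recursion by a truncated CG solve. Let $t\geq1$ be the memory size, and put

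$$s_i=w_{i+1}-w_i,\qquad y_i=g_{i+1}-g_i,\qquad\rho_i=1/s_i^Ty_i.$$

We state the recursion with its intermediate vectors indexed.

**Procedure I: Two-Loop Recursion at Iteration $k$**

1. Set $h=\max\{0,k-t\}$ and $q_k=g_k$.
2. For $i=k-1,\dots,h$, set $\tau_i=\rho_is_i^Tq_{i+1}$ and $q_i=q_{i+1}-\tau_iy_i$.
3. Let $z_h$ be the result of one or more steps of (2.1) with $A=A_k$ and $g=-q_h$. If $q_h=0$, set $z_h=0$.
4. For $i=h,\dots,k-1$, set $z_{i+1}=z_i+(\tau_i-\rho_iy_i^Tz_i)s_i$.
5. Return $p_k=-z_k$.

**Algorithm SLM**

Fix $w_0$ and $0<c_1<c_2<1$. Take $p_0=-g_0$. For $k\ge1$, select a sample $\mathcal S_k$ and compute $p_k$ by Procedure I. At every iteration set $w_{k+1}=w_k+\alpha_kp_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

$$J(w_{k+1})\le J(w_k)+c_1\alpha_kg_k^Tp_k,\qquad g_{k+1}^Tp_k\ge c_2\,g_k^Tp_k. \tag{3.1}$$

The next result is Theorem 3.1 of [4]. We prove it by carrying inequality (2.6) through the recursion.

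**Theorem 3.1** *Suppose that $J$ is uniformly convex and that (2.3) holds. Then the iterates of Algorithm SLM satisfy $\nabla J(w_k)\to0$.*

**Proof.** We show by induction that

$$\max\{\|g_k\|^2,\|p_k\|^2\}\le-C\,g_k^Tp_k \tag{3.2}$$

for a constant $C\ge1$ that depends only on $\gamma_1,\gamma_2,\mu$ and $t$. This is clear for $k=0$. If it holds before iteration $k$, then all earlier directions are descent directions, and $w_0,\dots,w_k$ are distinct points of the convex set $\Omega$. Uniform convexity, and (2.4) with $\mathcal S=\mathcal D$, give

$$s_i^Ty_i\ge\mu\|s_i\|^2>0,\qquad\|y_i\|\le\gamma_2\|s_i\|\qquad(i<k). \tag{3.3}$$

Since $s_i^Tq_{i+1}=\tau_i/\rho_i$, Steps 2 and 4 of the procedure yield

$$q_{i+1}^Tz_{i+1}=(q_{i+1}-\tau_iy_i)^Tz_i+\tau_i^2/\rho_i=q_i^Tz_i+\tau_i^2s_i^Ty_i.$$

Summing over $i$, and applying (2.6) to $q_h^Tz_h$, we find that

$$-g_k^Tp_k\;\ge\;\frac{\gamma_1}2\|z_h\|^2+\frac1{2\gamma_2}\|q_h\|^2+\mu\sum_{i=h}^{k-1}\|\tau_is_i\|^2. \tag{3.4}$$

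Write the left side as $\delta^2$ with $\delta\ge0$, and let $O(\cdot)$ hide constants that depend only on $\gamma_1,\gamma_2,\mu,t$. By (3.4) and (3.3), the vectors $z_h$, $q_h$, $\tau_is_i$ and $\tau_iy_i$ are all $O(\delta)$. Hence $g_k=q_h+\sum_i\tau_iy_i=O(\delta)$. Step 4 and (3.3) also give

$$\|z_{i+1}\|\le(1+\gamma_2/\mu)\|z_i\|+\|\tau_is_i\|,$$

and at most $t$ applications of this bound show that $p_k=O(\delta)$. This proves (3.2).

The second Wolfe condition, (3.3) and (3.2) now give

$$(1-c_2)(-g_k^Tp_k)\le y_k^Tp_k\le\gamma_2\alpha_k\|p_k\|^2\le\gamma_2C\alpha_k(-g_k^Tp_k),$$

so that $\alpha_k\ge(1-c_2)/(\gamma_2C)$. By the first Wolfe condition and (3.2),

$$J(w_k)-J(w_{k+1})\ge\frac{c_1(1-c_2)}{\gamma_2C^2}\,\|g_k\|^2.$$

Since $J$ is bounded below, $g_k\to0$. $\square$

Like the proof in [4], Step 3 of the procedure presumes at least one CG step when $q_h\ne0$. One may also allow CG to return $z_h=0$ at once when $\|q_h\|\le\sigma\|g_k\|$, for a fixed $\sigma<1$. Then (3.4) holds without its first two terms, and $(1-\sigma)\|g_k\|\le\sum_i\|\tau_iy_i\|=O(\delta)$. The rest of the proof is unchanged, with $C$ depending also on $\sigma$.

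## 4 Comparison With Earlier Proofs

A proof of Theorem 2.1 must say something about the inner iteration and something about the line search. Table 1 lists what is used for each by the original proof, by the two most direct later arguments known to us, and by Section 2.1.

**Table 1: Ingredients of the convergence proofs**

| Proof | Inner iteration | Line search |
|---|---|---|
| Byrd et al. [4] | Optimality over a Krylov subspace (quoted); bounds on the inverse of a projected Hessian | Angle and length conditions, then a general theorem [6, Theorem 11.7] (quoted) |
| Bellavia et al. [1, Lemmas 2.1–2.4] | The identity $p^TAp=-g^Tp$ (quoted); a bound on the final residual | Taylor estimate at a rejected step; explicit steplength bound; summation |
| Lee and Wright [8, Section 3] | A fixed fraction of the optimal model decrease, supplied by a linear rate for the solver | Lipschitz estimate; explicit steplength bound; rate analysis |
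| Section 2.1 | Each step is a line minimization (proved) | Definition of the derivative; continuity |

The CG facts quoted in the first two rows rest on the orthogonality of each residual to *all* earlier directions, whose proof is the main induction in the theory of the method. Equation (2.5) involves only consecutive steps, and does not even depend on the coefficient of $d_j$ in the formula for $d_{j+1}$.

The arguments of [1] and [13, Theorem 3] also assume a final residual smaller than $\|g_k\|$, which CG need not deliver when it is stopped by the iteration limit. For example, $A=\mathrm{diag}(1,100)$ and $g=(1,0.1)^T$ give $r_1=(0.495,-4.95)^T$. Inequality (2.6) holds however the iteration is stopped. On the other hand, [1, 8, 13] obtain rates of convergence, which Theorem 2.1 of [4] does not assert and which our limit point argument does not provide.

For Theorem 3.1, the proof in [4] builds a matrix that reproduces the output of CG and then quotes Liu and Nocedal [9], whose analysis estimates traces and determinants. Mannel, Aggrawal and Modersitzki [10, Lemma 4.1] avoid traces and determinants by bounding the norms of the L-BFGS operator and its inverse, for a linear initial operator. Section 3 is a vector counterpart of such bounds, and the identity behind (3.4) is the one commonly used to show that BFGS updating preserves positive definiteness. Because it works with vectors, our proof needs no initial matrix.

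## 5 Conclusions

Under the assumptions of [4], global convergence of the semi-stochastic Newton method follows from inequality (2.6) and a continuity argument. The same inequality, passed through the two-loop recursion, proves convergence of the L-BFGS variant. For the Newton method, a bounded level set can replace uniform convexity. With a fixed CG tolerance and iteration limit and an exit at zero curvature, positive semidefinite sampled Hessians are also enough. Our L-BFGS proof still uses uniform positive definiteness to bound $z_h$, and we leave open whether that assumption can be removed there.

## References

[1] S. Bellavia, N. Krejić, and N. Krklec Jerinkić. Subsampled inexact Newton methods for minimizing large sums of convex functions. arXiv:1811.05730, 2018.

[2] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

[3] S. Bonettini, I. Loris, F. Porta, and M. Prato. Variable metric inexact line-search-based methods for nonsmooth optimization. *SIAM Journal on Optimization*, 26:891–921, 2016.

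[4] R. H. Byrd, G. M. Chin, W. Neveitt, and J. Nocedal. On the use of stochastic Hessian information in unconstrained optimization. Manuscript, June 16, 2010.

[5] R. S. Dembo and T. Steihaug. Truncated-Newton algorithms for large-scale unconstrained optimization. *Mathematical Programming*, 26:190–212, 1983.

[6] I. Griva, S. G. Nash, and A. Sofer. *Linear and Nonlinear Optimization*. SIAM, second edition, 2008.

[7] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49:409–436, 1952.

[8] C.-P. Lee and S. J. Wright. Inexact successive quadratic approximation for regularized optimization. arXiv:1803.01298, 2018.

[9] D. C. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. *Mathematical Programming*, 45:503–528, 1989.

[10] F. Mannel, H. O. Aggrawal, and J. Modersitzki. A structured L-BFGS method and its application to inverse problems. arXiv:2310.07296, 2023.

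[11] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[12] E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press, 1971.

[13] F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods I: Globally convergent algorithms. arXiv:1601.04737, 2016.

[14] T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*, 20:626–637, 1983.
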